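# The number of linear minimizations needed for nonself-nonexpansive mappings and equilibrium problems on different bounded subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many nonself-nonexpansive mappings and pseudomonotone equilibrium problems, each given on its own closed convex subset of a Hilbert space. The bifunctions are Lipschitz-type and weakly continuous, with smooth convex sections. The subsets have diameter at most $D$, and a common solution lies within distance $R$ of the starting point. Linear functions can be minimized over the subsets, but projections onto them are unavailable. We give a strongly convergent parallel hybrid algorithm that makes all residuals at most $\varepsilon\le\min\{R,D\}$ in $O(R^2D^2/\varepsilon^4)$ rounds of linear minimizations. Our main result is that this order is optimal in infinite dimension when $100\varepsilon\le R\le D$. The lower bound holds for a single mapping, and for randomized algorithms with any prescribed finite number of oracle calls. For a single mapping, the order drops to $D^2/\varepsilon^2$ if the mapping can be evaluated on a ball of radius $D$ centered in its domain. The same drop occurs, up to a squared logarithm, if only the projected residual has to be small.

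## 1. INTRODUCTION

Throughout, $H$ denotes a real Hilbert space. For a closed convex set $U\subset H$ and a bifunction $f:U\times U\to\mathbb R$ that vanishes on the diagonal, put
$$EP(f)=\{z\in U: f(z,y)\ge0,\ \forall y\in U\}.$$
A nonexpansive mapping $S:V\to H$ is called nonself because it need not map $V$ into $V$. We impose no boundary condition on it.

In 2016, Hieu, Muu and Anh [2] proposed parallel hybrid extragradient methods for families of bifunctions and mappings with a common domain. The paper [1] lets every bifunction $f_i$ and every nonself mapping $S_j$ have its own domain, $U_i$ or $V_j$. It obtains strong convergence to a point of
$$\mathcal F=\Big(\bigcap_{i=1}^N EP(f_i)\Big)\cap\Big(\bigcap_{j=1}^M Fix(S_j)\Big).$$
Since the data are undefined outside their domains, every iteration in [1] projects onto every domain. For many sets, minimizing a linear function is much cheaper than projecting [4]. This suggests the following question.

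*If linear minimization over the domains replaces projection, how many linear minimizations does an approximate common solution require?*

The Frank–Wolfe method [3] minimizes a smooth convex function $\varphi$ over a set $C$ of diameter $D$ by
$$a_k\in\operatorname{argmin}_{w\in C}\langle\nabla\varphi(w_k),w\rangle,\qquad w_{k+1}=w_k+\gamma_k(a_k-w_k).\tag{1.1}$$
It computes one projection with error $\varepsilon$ in $O(D^2/\varepsilon^2)$ steps. Jaggi [4] and Lan [5] showed that its rate cannot be improved in general. Lan and Zhou [6] showed that all the projections of an accelerated gradient method can be replaced without increasing the order of the Frank–Wolfe count.

The order $D^2/\varepsilon^2$ also suffices for fixed points of gradient mappings. Indeed, let $S=I-\nabla\varphi$ have a fixed point in $C$, where $\varphi$ is convex on $H$ with 2-Lipschitz gradient. Then $\|Sx-x\|^2\le4(\varphi(x)-\min\varphi)$, so (1.1) applies. Braun, Pokutta and Weismantel [7] obtained the same order for the feasibility problem with two sets.

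For variational inequalities, methods based on linear minimization were given by Juditsky and Nemirovski [8] and by Díaz Millán, Ferreira and Ugon [9]. Lan [5] also proved a lower bound for saddle point problems, but a nonzero skew operator is not of the form $I-S$ with $S$ nonexpansive. The sharp bounds of Lieder [10] and of Park and Ryu [11] for nonexpansive mappings count evaluations and do not charge for access to a domain.

In online learning, Hazan and Kale [12] and Garber and Kretzu [13] obtained regret $O(T^{3/4})$ with $O(T)$ linear minimizations. Weibel et al. [14] gave numerical evidence that this exponent is optimal for a class of Frank–Wolfe schemes. An online lower bound would not answer our question. There the adversary chooses the losses freely, whereas here all answers come from one nonexpansive mapping, which may be evaluated many times between two linear minimizations.

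In this paper, we show that the answer has order $R^2D^2/\varepsilon^4$, where $D$ bounds the diameters of the domains and $R$ bounds the distance from the starting point to $\mathcal F$. This is the product of the iteration bound for a hybrid method and the cost of one approximate projection. Thus, in contrast to convex minimization, the cost of the projections cannot be shared among the iterations.

- Theorem 3.3 gives the upper bound and strong convergence. It assumes bounded domains, and bifunctions as in [1] that are also smooth in the second variable.
- Theorem 3.6 is the main result. It gives the matching lower bound for one mapping when $\dim H=\infty$ and $100\varepsilon\le R\le D$. It allows randomization, parallel queries, membership tests, and any prescribed finite total number of calls. Corollary 3.7 gives the same order for two monotone equilibrium problems. We know of no earlier lower bound above order $\varepsilon^{-2}$ for these residuals.
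- Theorems 3.9 and 3.10 locate the difficulty for one mapping. The exponent 4 becomes 2, up to logarithms, if $\|Sv-v\|$ is replaced by $\|P_VSv-v\|$. It also becomes 2 if $S$ can be evaluated on a ball of radius $D$ around a point of $V$.

Algorithm 3.1 combines the parallel hybrid structure of [1, 2] with the use of (1.1) to find either a nearby feasible point or a separating half-space, as in [13]. The lower bound rests on the affine mapping of Lemma 3.4. Hiding coordinates by a random embedding is a standard device; see [15, 16].

## 2. PRELIMINARIES

Let $C\subset H$ be nonempty, closed and convex. We use the following standard facts; see [17, 18].

(a1) A point $p\in C$ equals $P_Cx$ exactly when $\langle x-p,w-p\rangle\le0$ for all $w\in C$.

(a2) If $S:C\to H$ is nonexpansive, $v_n\in C$, $v_n\rightharpoonup v$ and $\|Sv_n-v_n\|\to0$, then $Sv=v$.

(a3) If $C$ is bounded, every nonexpansive self-mapping of $C$ has a fixed point.

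(a4) A nonexpansive mapping from any subset of a Euclidean space into that space has a nonexpansive extension to the whole space (Kirszbraun's theorem).

(a5) For $\kappa>0$, the mapping that moves $x$ towards $P_Cx$ by the length $\min\{\kappa,\operatorname{dist}(x,C)\}$ is nonexpansive. It is the proximity operator of $\kappa\operatorname{dist}(\cdot,C)$.

Our conditions on a bifunction $f:C\times C\to\mathbb R$ are as follows:

(i) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;

(ii) $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$, where $c_1,c_2>0$;

(iii) each $f(x,\cdot)$ is the restriction of a given convex function on $H$ with $\beta$-Lipschitz gradient;

(iv) $f$ is jointly weakly sequentially continuous.

Only the smoothness in (iii) goes beyond the conditions of [1].

**Definition 2.1.** An *algorithm* knows the starting point, one point of each domain, and the numerical parameters. It can make two kinds of oracle calls.

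- A *linear minimization* takes $g\in H$ and the index of a domain $C$. It returns a minimizer of $\langle g,\cdot\rangle$ over $C$.
- An *evaluation* takes $x\in H$ and an index. If $x$ lies in the corresponding domain, it returns $S_jx$, or the function on $H$ that represents $f_i(x,\cdot)$ in (iii). Otherwise it returns the word "outside".

A *round* is a finite batch of linear minimizations submitted simultaneously. Evaluations are made between rounds and do not count as rounds. All other computation is free. A *randomized algorithm* is a probability distribution over deterministic ones.

For a differentiable convex function $\varphi$, call $y\in C$ an *$\eta$-minimizer* on $C$ if
$$\langle\nabla\varphi(y),y-w\rangle\le\eta,\quad\forall w\in C.$$
If $\varphi$ is 1-strongly convex, then $y$ is within $\sqrt\eta$ of the exact minimizer. An $\eta$-minimizer $v$ of $\frac12\|\cdot-x\|^2$ is called an *$\eta$-projection* of $x$. It satisfies
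$$\|v-w\|^2\le\|x-w\|^2-\|x-v\|^2+2\eta,\quad\forall w\in C.\tag{2.1}$$

The next two lemmas are versions of known estimates from [4] and [19]. We include their short proofs.

**Lemma 2.2.** *Let $\operatorname{diam}C\le D$, and let $\varphi$ be convex with $L$-Lipschitz gradient. Starting from any point of $C$, an $\eta$-minimizer can be found with at most $4LD^2/\eta+4$ linear minimizations.*

*Proof.* In (1.1), put $h_k=\varphi(w_k)-\min_C\varphi$ and $g_k=\langle\nabla\varphi(w_k),w_k-a_k\rangle\ge h_k$. Then
$$h_{k+1}\le h_k-\gamma_kg_k+\tfrac12\gamma_k^2LD^2.$$
With $\gamma_k=2/(k+2)$ for $k\ge0$, induction gives $h_k\le2LD^2/(k+2)$ for $k\ge1$. So $h_k\le\eta$ after $\lceil2LD^2/\eta\rceil$ steps.

Continue with the constant step $\gamma=\min\{1,\eta/(LD^2)\}$. Each step with $g_k>\eta$ lowers $h_k$ by more than $\gamma\eta/2$. Hence there are fewer than $2/\gamma\le2+2LD^2/\eta$ such steps before a call finds $g_k\le\eta$. ∎

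**Lemma 2.3.** *Let $f$ satisfy (i)–(iii), let $0<\rho<\min\{\frac1{2c_1},\frac1{2c_2}\}$, and let $v\in C$. Let $y$ and $t$ be $\eta$-minimizers on $C$ of $\rho f(v,\cdot)+\frac12\|\cdot-v\|^2$ and $\rho f(y,\cdot)+\frac12\|\cdot-v\|^2$, respectively. Then*
$$\rho[f(v,y)-f(v,w)]\le\langle v-y,y-w\rangle+\eta,\quad\forall w\in C,\tag{2.2}$$
$$\|t-z\|^2\le\|v-z\|^2-(1-2\rho c_1)\|v-y\|^2+4\eta,\quad\forall z\in EP(f).\tag{2.3}$$

*Proof.* Convexity of $f(v,\cdot)$ gives (2.2). In the same way,
$$\rho[f(y,t)-f(y,z)]\le\langle v-t,t-z\rangle+\eta,$$
and $f(y,z)\le0$ by (i). Add (2.2) with $w=t$, use (ii), and multiply by 2. This gives
$$-2\rho c_1\|v-y\|^2-2\rho c_2\|y-t\|^2\le\|v-z\|^2-\|t-z\|^2-\|v-y\|^2-\|y-t\|^2+4\eta,$$
which implies (2.3). ∎

## 3. MAIN RESULTS

Let $U_1,\dots,U_N,V_1,\dots,V_M$ be nonempty closed convex sets of diameter at most $D$. We also list them as $W_1,\dots,W_{N+M}$. Let the bifunctions $f_i$ on $U_i$ satisfy (i)–(iv) with common constants, and let $S_j:V_j\to H$ be nonexpansive. Assume that $\mathcal F\ne\emptyset$. This set is closed and convex. Fix $0<\rho<\min\{\frac1{2c_1},\frac1{2c_2}\}$ and put
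$$L=1+\rho\beta,\qquad\sigma=\min\{\tfrac14,\,1-2\rho c_1\}.$$
If $N=0$, put $L=1$ and $\sigma=\frac14$.

For $v\in U_i$, let $Y_iv$ be the exact minimizer of $\rho f_i(v,\cdot)+\frac12\|\cdot-v\|^2$ on $U_i$, and put $Y_{N+j}=S_j$. An *$\varepsilon$-solution* consists of a point $x$ and points $v_l\in W_l$ such that
$$\|v_l-x\|\le\varepsilon,\qquad\|Y_lv_l-v_l\|\le\varepsilon,\qquad l=1,\dots,N+M.$$
These correspond to the residuals in the convergence analysis of [1]. For a single mapping, the task is simply to find $v\in V$ with $\|Sv-v\|\le\varepsilon$.

**Algorithm 3.1.** (Parallel Hybrid Method without Projections onto the Domains)

**Step 0** Take $x_1\in H$. Set $\theta_1=D$ and $n=1$.

**Step 1** Put $\eta_n=\sigma\theta_n^2/12$. Using Lemma 2.2, compute in parallel an $\eta_n$-projection $v_{l,n}$ of $x_n$ onto each $W_l$.

**Step 2** In parallel, for $l\le N$, compute the points $y_{l,n},t_{l,n}$ of Lemma 2.3 for $f_l$, $v_{l,n}$ and $\eta_n$. For $l=N+j$, put
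$$y_{l,n}=S_jv_{l,n},\qquad t_{l,n}=\tfrac12(v_{l,n}+y_{l,n}).$$

**Step 3** Choose $l_n$ to maximize $r_{l,n}=(\|x_n-v_{l,n}\|^2+\|v_{l,n}-y_{l,n}\|^2)^{1/2}$. Put $r_n=r_{l_n,n}$, $t_n=t_{l_n,n}$ and
$$Q_n=\{w\in H:\langle x_1-x_n,w-x_n\rangle\le0\}.$$

**Step 4** (Halving.) If $r_n\le\theta_n$, put $x_{n+1}=x_n$ and $\theta_{n+1}=\theta_n/2$.

**Step 5** (Cutting.) If $r_n>\theta_n$, put $\theta_{n+1}=\theta_n$ and
$$C_n=\{w\in H:\|t_n-w\|^2\le\|x_n-w\|^2-\tfrac12\sigma\theta_n^2\},\qquad x_{n+1}=P_{C_n\cap Q_n}x_1.$$

**Step 6** Increase $n$ by one and return to Step 1.

The projection in Step 5 involves only two half-spaces, so it needs no oracle call.

**Lemma 3.2.** *The algorithm is well defined. With $x^*=P_{\mathcal F}x_1$, the sequence $\{\|x_n-x_1\|\}$ is nondecreasing, and*
$$\|x_n-x^*\|^2\le\|x^*-x_1\|^2-\|x_n-x_1\|^2.\tag{3.1}$$
*For each $\theta>0$, there are at most $2\|x^*-x_1\|^2/(\sigma\theta^2)$ cutting iterations with $\theta_n\ge\theta$.*

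*Proof.* Let $z\in\mathcal F$. For $l>N$, nonexpansiveness gives
$$\|t_{l,n}-z\|^2\le\|v_{l,n}-z\|^2-\tfrac14\|v_{l,n}-y_{l,n}\|^2.$$
Together with (2.1) and (2.3), this shows that
$$\|t_n-z\|^2\le\|x_n-z\|^2-\sigma r_n^2+6\eta_n.$$
Hence $\mathcal F\subset C_n$ at every cutting iteration.

We have $Q_1=H$. A halving iteration gives $Q_{n+1}=Q_n$, and a cutting iteration gives $C_n\cap Q_n\subset Q_{n+1}$ by (a1). By induction, $\mathcal F\subset Q_n$ and $x_{n+1}$ is defined for all $n$.

Every $w\in Q_n$ satisfies
$$\|w-x_n\|^2\le\|w-x_1\|^2-\|x_n-x_1\|^2.$$
Taking $w=x^*$ gives (3.1). Taking $w=x_{n+1}$ gives the monotonicity and
$$\sum_n\|x_{n+1}-x_n\|^2\le\|x^*-x_1\|^2.$$
At a cutting iteration, $x_{n+1}\in C_n$ forces $\|x_{n+1}-x_n\|^2\ge\sigma\theta_n^2/2$. This proves the last assertion. ∎

**Theorem 3.3.** *Under the above assumptions, $\{x_n\}$ converges strongly to $P_{\mathcal F}x_1$. If $\operatorname{dist}(x_1,\mathcal F)\le R$ and $0<\varepsilon\le\min\{R,D\}$, then Algorithm 3.1 produces an $\varepsilon$-solution within*
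$$2^{17}\,\frac{L}{\sigma^2}\,\frac{R^2D^2}{\varepsilon^4}$$
*rounds, each with at most one linear minimization per domain.*

*Proof.* By Lemma 3.2, there are infinitely many halving iterations, and $r_n\to0$ along them. Take a subsequence of them with $x_n\rightharpoonup\bar x$. Along it, $v_{l,n}\rightharpoonup\bar x$ and $y_{l,n}\rightharpoonup\bar x$, so $\bar x\in W_l$ for each $l$. By (a2), $S_j\bar x=\bar x$. By (2.2) and (iv), $\bar x\in EP(f_i)$. Thus $\bar x\in\mathcal F$, and
$$\|x^*-x_1\|\le\|\bar x-x_1\|\le\lim_n\|x_n-x_1\|.$$
Now (3.1) gives $x_n\to x^*$.

Let $\theta$ be the first number $2^{-k}D$ that is at most $\varepsilon/2$, so that $\theta>\varepsilon/4$. At the halving iteration with $\theta_n=\theta$, we have
$$\|v_{l,n}-x_n\|\le\theta,\qquad\|Y_lv_{l,n}-v_{l,n}\|\le\theta+\sqrt{\eta_n}\le\varepsilon.$$
This is an $\varepsilon$-solution.

By Lemma 2.2, iteration $n$ uses at most
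$$3(4LD^2/\eta_n+4)\le147LD^2/(\sigma\theta_n^2)$$
rounds. The costs of the halving iterations are bounded by a geometric series, and Lemma 3.2 counts the cutting iterations. The total is therefore at most
$$\frac{147LD^2}{\sigma\theta^2}\Big(\frac43+\frac{2R^2}{\sigma\theta^2}\Big)\le\frac{441LR^2D^2}{\sigma^2\theta^4}\le2^{17}\frac{LR^2D^2}{\sigma^2\varepsilon^4}.\qquad∎$$

We turn to the lower bound. Let $n,m\ge1$ be integers and put $T=nm$. Let $E$ be a Euclidean space with orthonormal basis $e_0,\dots,e_{n+1},d_1,\dots,d_T$. For $1\le t\le T$, put $k(t)=\lceil t/m\rceil$ and
$$a_t=\sum_{k=1}^{k(t)}e_k+\sqrt{2m}\,d_t,\qquad b_t=\sum_{k=1}^{k(t)}e_k+e_{k(t)}+\tfrac12e_0.$$
Put also
$$a_{T+1}=z=\sum_{k=1}^{n+1}e_k.$$
Finally, let
$$K_t=\operatorname{conv}\{a_1,\dots,a_t\}\ \ (t\le T+1),\qquad E_t=\operatorname{span}\{e_0,\dots,e_{k(t)},d_1,\dots,d_t\}\ \ (t\le T).$$

The points $a_t$ are affinely independent, so there is a unique affine mapping $A:K_T\to E$ with $Aa_t=b_t$. It brings every point closer to $z$ without revealing any further direction $e_k$ or $d_t$ of the simplex. Deleting the components $d_t$ is what keeps it nonexpansive.

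**Lemma 3.4.** *The mapping $A$ is nonexpansive, and*
$$\|Ax-z\|^2\le\|x-z\|^2-\tfrac34,\qquad\langle Ax,e_0\rangle=\tfrac12,\qquad\forall x\in K_T.$$
*For each $t\le T$, we have $A(K_t)\subset E_t$ and $K_{T+1}\cap E_t=K_t$. Moreover, the points $a_{t+1},\dots,a_{T+1}$ all have the same projection onto $E_t$.*

*Proof.* Let $\lambda\in\mathbb R^T$ be arbitrary. Put $\mu_k=\sum_{k(t)=k}\lambda_t$ and $s_k=\mu_1+\dots+\mu_k$, with $s_0=0$ and $\mu_{n+1}=0$. Then
$$\sum_t\lambda_t(a_t-z)=\sqrt{2m}\sum_t\lambda_td_t-\sum_{k=1}^{n+1}s_{k-1}e_k,$$
$$\sum_t\lambda_t(b_t-z)=\tfrac12s_ne_0+\sum_{k=1}^{n+1}(\mu_k-s_{k-1})e_k.$$
By the Cauchy–Schwarz inequality in each block of $m$ indices, the squared norm of the first vector is at least $2\sum\mu_k^2+\sum s_{k-1}^2$. Since $2\sum\mu_ks_{k-1}=s_n^2-\sum\mu_k^2$, the squared norm of the second equals $2\sum\mu_k^2+\sum s_{k-1}^2-\frac34s_n^2$. Hence
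$$\Big\|\sum_t\lambda_t(b_t-z)\Big\|^2\le\Big\|\sum_t\lambda_t(a_t-z)\Big\|^2-\frac34\Big(\sum_t\lambda_t\Big)^2.\tag{3.2}$$
The case $\sum\lambda_t=0$ gives nonexpansiveness, and the case $\sum\lambda_t=1$ gives the stated inequality.

If a point of $K_{T+1}$ lies in $E_t$, its coordinates along $d_{t+1},\dots,d_T,e_{n+1}$ vanish. So it puts no weight on $a_{t+1},\dots,a_{T+1}$, and it lies in $K_t$. Each of these later vertices projects onto $e_1+\dots+e_{k(t)}$. The remaining assertions follow directly from the definitions of $a_t$ and $b_t$. ∎

Thus all later vertices tie for every linear function given by a vector of $E_t$. To handle randomized algorithms, we break these ties in favor of the earliest vertex and make the mapping insensitive to small errors. For $\tau>0$, put
$$c=\frac1m\sum_{t=1}^ma_t,\qquad\tilde a_t=c+(1-t\tau)(a_t-c),\qquad\tilde z=\tilde a_{T+1}.$$

**Lemma 3.5.** *There exist $\tau\in(0,\frac1{T+2})$ and a nonexpansive mapping $\hat S:E\to E$ with $\hat S\tilde z=\tilde z$ and the following property. If $t\le T$ and*
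$$\operatorname{dist}(\xi,K_{T+1})\le\tau,\qquad\operatorname{dist}(\xi,E_t)\le\tau,\tag{3.3}$$
*then $\hat S\xi$ lies in $E_t$, is determined by $P_{E_t}\xi$, and satisfies $\langle\hat S\xi,e_0\rangle=\frac12$.*

*Proof.* By Lemma 3.4 and compactness, there is $\kappa>0$ such that
$$\|Ax-z\|\le\|x-z\|-(T+7)\kappa,\quad\forall x\in K_T.$$
Let $\nu=\dim E$. Choose $\tau\in(0,\frac1{T+2})$ so small that the following hold:

- $\tau\sqrt\nu\le\kappa$ and $\|\tilde z-z\|\le\kappa$;
- for each $t\le T$, every point of $E_t$ within $(1+\sqrt\nu)\tau$ of $K_{T+1}$ is within $\kappa$ of $K_t$.

The second requirement can be met by compactness, since $K_{T+1}\cap E_t=K_t$.

Let $\Theta$ replace each coordinate $s$ by $\operatorname{sign}(s)\max\{|s|-\tau,0\}$. Let $\Pi_t$ be the mapping in (a5) for $K_t$ and $\kappa$, and put
$$\Pi=\Pi_1\Pi_2\cdots\Pi_TP_{K_T}.$$
Both $\Theta$ and $\Pi$ are nonexpansive, and $\Pi$ takes values in $K_T$. Moreover,
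$$\operatorname{dist}(\xi,K_t)\le\kappa\quad\Longrightarrow\quad\Pi\xi\in K_t.\tag{3.4}$$
Indeed, the factors applied before $\Pi_t$ are nonexpansive and fix $K_t$, so they do not increase the distance to $K_t$. Then $\Pi_t$ puts the point into $K_t$. The remaining factors move it along segments inside $K_t$.

Let $\mathcal N=\{\xi:\operatorname{dist}(\xi,K_T)\le2\kappa\}$ and $\xi\in\mathcal N$. In forming $\Pi\Theta\xi$, the mapping $\Theta$ moves the point by at most $\kappa$, the projection $P_{K_T}$ by at most $3\kappa$, and each $\Pi_t$ by at most $\kappa$. Thus $\|\Pi\Theta\xi-\xi\|\le(T+4)\kappa$, and
$$\|A\Pi\Theta\xi-\tilde z\|\le\|\Pi\Theta\xi-z\|-(T+6)\kappa\le\|\xi-\tilde z\|-\kappa.$$
In particular, $\tilde z\notin\mathcal N$. The mapping that equals $A\Pi\Theta$ on $\mathcal N$ and fixes $\tilde z$ is therefore nonexpansive. Extend it by (a4) to obtain $\hat S$.

Now suppose that (3.3) holds. Then $\Theta\xi=\Theta P_{E_t}\xi\in E_t$, and this point is within $(1+\sqrt\nu)\tau$ of $K_{T+1}$. Hence it is within $\kappa$ of $K_t$, and $\xi\in\mathcal N$. By (3.4),
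$$\hat S\xi=A\Pi\Theta P_{E_t}\xi\in A(K_t).$$
Lemma 3.4 finishes the proof. ∎

**Theorem 3.6.** *Let $H$ be infinite-dimensional, let $0<100\varepsilon\le R\le D$, and let $\delta>0$ and $\Lambda\in\mathbb N$. There are a point $x_1$ and a finite family of instances $(V,S)$, each with a linear minimization oracle, such that the following hold.*

*(a) Each $V$ is compact and convex, contains $x_1$, and has diameter at most $D$. Each $S:V\to H$ is nonexpansive and has a fixed point within distance $R$ of $x_1$.*

*(b) Suppose that a randomized algorithm makes at most $\Lambda$ oracle calls in all and uses at most*
$$\frac{R^2D^2}{3000\,\varepsilon^4}$$
*rounds. Then, on at least one instance, the probability that it outputs a point $v\in V$ with $\|Sv-v\|\le\varepsilon$ is less than $\delta$.*

*Proof.* By scaling, we may take $\varepsilon=\frac13$, so that $33<R\le D$. Put $n=\lfloor R^2/4\rfloor$ and $m=\lfloor D^2/8\rfloor$. Then
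$$T-m=(n-1)m\ge\frac{R^2D^2}{33}\ge\frac{R^2D^2}{3000\,\varepsilon^4}.\tag{3.5}$$
Take $\tau$ and $\hat S$ from Lemma 3.5.

*Step 1. The instances.* Identify $E_m$ with a subspace of $H$, and let $q$ be a large integer. To each basis vector $u$ of $E$ outside $E_m$, assign a set $O_u\subset H$ of $q$ unit vectors. Choose all these vectors mutually orthogonal and orthogonal to $E_m$. Let $H_0$ be the span of these vectors and of the basis vectors of $E_m$ other than $e_0$. Let $B_0$ be the closed unit ball of $H_0$.

Define a random linear isometry $J:E\to H$ as follows. It is the identity on $E_m$, and the vectors $Ju\in O_u$ are chosen uniformly and independently. Put $x_1=c$ and
$$V=\operatorname{conv}\big(\{J\tilde a_1,\dots,J\tilde a_{T+1}\}\cup(c+\tau B_0)\big),\qquad Sx=J\hat S(J^*x)\quad(x\in V).$$
Then $V$ is a compact subset of $H_0$, and
$$V\subset JK_{T+1}+\tau B_0,\qquad\operatorname{diam}V\le\sqrt{n+4m}+2\le D-1.\tag{3.6}$$
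The mapping $S$ is nonexpansive and fixes $J\tilde z$, and
$$\|J\tilde z-c\|\le\|z-c\|=\sqrt{n+2}\le R.$$
This proves (a).

For a query $g$, put $\hat g=-P_{H_0}g/\|P_{H_0}g\|$, with $\hat g=0$ if $P_{H_0}g=0$. The oracle returns the first point in the list
$$c+\tau\hat g,\ J\tilde a_1,\ \dots,\ J\tilde a_{T+1}\tag{3.7}$$
at which $\langle\hat g,\cdot\rangle$ is largest. This point minimizes $\langle g,\cdot\rangle$ over $V$.

*Step 2. Blind calls.* Fix a deterministic algorithm within the given budgets, and regard its output as one more evaluation. The *probe* of a call is $\hat g$ for a linear minimization, and the query point for an evaluation. The *level* of a call is $m$ plus the number of rounds completed before it. By (3.5), evaluations have level at most $T$, and linear minimizations have level at most $T-1$.

Put $\zeta=\tau^2/(10D)$. A call with level $t$ and probe $w$ is called *blind* if
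$$\operatorname{dist}(J^*w,E_t)\le\zeta\|w\|.$$

Consider a blind evaluation of level $t$ at a point $x\in V$. Since $\|x\|\le2D$, the point $\xi=J^*x$ satisfies (3.3), by (3.6). By Lemma 3.5, $Sx$ is determined by $x$ and $J|_{E_t}$, and
$$\langle Sx,e_0\rangle=\tfrac12.\tag{3.8}$$

Next consider a blind linear minimization of level $t$. If $\hat g=0$, the answer is $c$. Otherwise put $h_s=\langle\hat g,J\tilde a_s-c\rangle$. The corresponding value at $c+\tau\hat g$ is $\tau$. By Lemma 3.4, the number
$$\alpha=\langle J^*\hat g,P_{E_t}(a_s-c)\rangle$$
is the same for all $s>t$. Since $\|a_s-c\|\le D$, we have
$$|h_s-(1-s\tau)\alpha|\le\zeta D=\tau^2/10,\qquad s>t.$$
Let $s\ge t+2$. If $\alpha\le\tau/2$, then $h_s<\tau$. If $\alpha>\tau/2$, then
$$h_{t+1}-h_s\ge\tau\alpha-\tau^2/5>0.$$
In neither case is $J\tilde a_s$ returned. So the answer is determined by $g$, by $J|_{E_{t+1}}$, and by its position in the list (3.7).

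*Step 3. With high probability, all calls are blind.* Give each answer a *label*. For an evaluation, the label says whether the point lies in $V$. For a linear minimization, it is the position in (3.7). Each call has at most $T+2$ possible labels.

Fix a call number, a level $t$, and a sequence of labels. Run the algorithm up to that call, computing the answers from these labels and $J|_{E_t}$ as in Step 2. Let $w$ be the resulting probe, and put $w=0$ if this computation breaks down. There are at most
$$\Gamma=(\Lambda+1)T(T+2)^\Lambda$$
choices of these data, and $\Gamma$ does not depend on $q$. By Step 2, if the true run has a call that is not blind, then the first such call has one of these vectors $w$ as its probe, with the corresponding level $t$.

Each $w$ is a function of $J|_{E_t}$ alone. By independence and Bessel's inequality,
$$\mathbb E\big[\operatorname{dist}(J^*w,E_t)^2\ \big|\ J|_{E_t}\big]=\sum_{u\notin E_t}\frac1q\sum_{o\in O_u}\langle w,o\rangle^2\le\frac{\|w\|^2}q,$$
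where $u$ runs over basis vectors. By Markov's inequality and a union bound, the probability that some call is not blind is at most $\Gamma/(q\zeta^2)$. Choose $q$ so that this is less than $\delta$.

*Step 4. Conclusion.* If all calls are blind, then the output $v$ either lies outside $V$ or satisfies (3.8). In the second case $\langle v,e_0\rangle=0$, so $\|Sv-v\|\ge\frac12>\varepsilon$. Thus every deterministic algorithm succeeds with probability at most $\Gamma/(q\zeta^2)$ over $J$. Averaging over the internal randomness of a randomized algorithm gives (b). ∎

**Corollary 3.7.** *Under the hypotheses of Theorem 3.6, the same lower bound holds for finding an $(\varepsilon/5)$-solution when $N=2$, $M=0$ and $\rho=\frac14$. The two bifunctions can be taken monotone, satisfying (i)–(iv) with $c_1=c_2=1$ and $\beta=0$.*

*Proof.* Keep the scaling and the instances of the last proof. Put
$$U_1=V+[0,\tfrac12]e_0,\qquad G(v+se_0)=v+se_0-Sv,\qquad f_1(x,y)=\langle Gx,y-x\rangle,$$
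and let $U_2=V$ and $f_2=0$. Since $I-G$ is nonexpansive, $G$ is monotone and 2-Lipschitz. This gives monotonicity and (i)–(iii). Condition (iv) holds because $U_1$ is compact. Both diameters are at most $D$ by (3.6), and the fixed point of $S$ solves both problems. Each oracle call can be simulated by at most one call of the same kind for $(V,S)$.

A $\frac1{15}$-solution contains a point $v_1=v+se_0\in U_1$ within $\frac2{15}$ of $V$, so $s\le\frac2{15}$. Suppose that $\langle Sv,e_0\rangle=\frac12$. Then $Y_1v_1=P_{U_1}(v_1-\frac14Gv_1)$ satisfies
$$\langle Y_1v_1-v_1,e_0\rangle=\tfrac14(\tfrac12-s)\ge\tfrac{11}{120}>\tfrac1{15},$$
a contradiction. So a successful algorithm finds a point $v\in V$ that violates (3.8). By Steps 2 and 3 above, this has probability less than $\delta$. ∎

We now show that two changes to the problem each remove the factor $R^2/\varepsilon^2$, the first up to logarithms. For the first, we use the dual Halpern iteration of Yoon, Kim, Suh and Ryu [20] with $\eta$-projections. The proof follows their exact analysis and keeps track of the errors. Inexact dual Halpern iterations are also studied by Lee [21].

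**Algorithm 3.8.** (Dual Halpern Method with Approximate Projections)

**Step 0** Take $x_1\in V$, an integer $n\ge2$ and $\eta\ge0$. Put $s_k=n-k+1$, $u_1=x_1/n$ and $k=1$.

**Step 1** Compute an $(s_k\eta)$-projection $y_k$ of $Sx_k$ onto $V$. If $k=n$, output $x_n$ and stop.

**Step 2** Put
$$\omega_k=\frac1{s_k(s_k-1)},\qquad x_{k+1}=u_k+\Big(1-\frac1{s_k}\Big)y_k,\qquad u_{k+1}=u_k+\omega_ky_k.$$
Increase $k$ by one and return to Step 1.

**Theorem 3.9.** *Let $V$ be closed and convex with diameter at most $D$, let $S:V\to H$ be nonexpansive, and put $h_n=1+\frac12+\dots+\frac1n$. Then all $x_k$ in Algorithm 3.8 lie in $V$, and*
$$\|P_VSx_n-x_n\|\le\frac{2D}n+3\sqrt{\eta h_n}.\tag{3.9}$$
*In particular, for $0<\varepsilon\le D$, a point $v\in V$ with $\|P_VSv-v\|\le\varepsilon$ can be found with $O(D/\varepsilon)$ evaluations and $O\big((D/\varepsilon)^2\log^2(2D/\varepsilon)\big)$ linear minimizations.*

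*Proof.* The positive coefficients in $u_k=x_1/n+\sum_{j<k}\omega_jy_j$ sum to $1/s_k$. So $x_{k+1}$ is a convex combination of points of $V$, and the method commutes with translations. Also $x_n=u_n$. Translate so that $x_n=0$, and form the $u_k$ from the translated points. Then $\sum_{k<n}\omega_ky_k=-x_1/n$.

For $k<n$, put $\Phi_k=\frac{s_k}{s_k-1}\|u_k\|^2$. Expanding both sides in $u_k$ and $y_k$ gives
$$\omega_k\|y_k\|^2-\omega_{k+1}\|x_{k+1}\|^2=\Phi_k-\Phi_{k+1},\qquad k\le n-2.$$
We have $\Phi_1=\omega_1\|x_1\|^2$. Since $u_{n-1}=-y_{n-1}/2$, we also have $\Phi_{n-1}=\omega_{n-1}\|y_{n-1}\|^2$. Summation yields
$$\sum_{k<n}\omega_k\|y_k\|^2=\sum_{k<n}\omega_k\|x_k\|^2.\tag{3.10}$$

Adding the defining inequalities of $y_k$ and $y_n$ gives
$$\|y_k-y_n\|^2\le\langle Sx_k-Sx_n,y_k-y_n\rangle+(s_k+1)\eta.$$
Consequently,
$$\|y_k-y_n\|^2\le\|x_k\|^2+2(s_k+1)\eta.$$
By (a3), there is $p=P_VSp$, and the same argument gives $\|p-y_n\|^2\le\|p\|^2+2\eta$. Add these inequalities with the weights $\omega_k$ and $1/n$, whose sum is 1. By (3.10),
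$$\|y_n\|^2\le\frac2n\langle p-x_1,y_n\rangle+2\eta(h_{n-1}+1)\le\frac{2D}n\|y_n\|+4\eta h_n.$$
Thus $\|y_n-x_n\|\le2D/n+2\sqrt{\eta h_n}$. Since $\|y_n-P_VSx_n\|\le\sqrt\eta$, we obtain (3.9).

Finally, take $n=\lceil4D/\varepsilon\rceil$ and $\eta=\varepsilon^2/(36h_n)$. By Lemma 2.2, the number of linear minimizations is at most $144D^2h_n^2/\varepsilon^2+4n$. ∎

The second change lets the algorithm evaluate $S$ outside $V$. We then use alternating linear minimization, as in [7], between $V$ and the approximate fixed points of $S$.

**Theorem 3.10.** *Let $V$ be closed and convex with diameter at most $D$, and let $x_1\in V$. Suppose that $S$ is nonexpansive and can be evaluated on the closed ball $B$ with center $x_1$ and radius $D$, and that $S$ has a fixed point $z\in V$. For $0<\varepsilon\le D$, a point $v\in V$ with $\|Sv-v\|\le\varepsilon$ can be found with $\lceil80D^2/\varepsilon^2\rceil$ linear minimizations and $O((D/\varepsilon)^7)$ evaluations.*

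*Proof.* Scale so that $D=1$. Put
$$n=\lceil80/\varepsilon^2\rceil,\qquad\kappa=\varepsilon^2/20,\qquad\mu=\kappa^2/(1+4\sqrt{5n}).$$
Let $\|g\|\le\sqrt{5n}$. Apply Theorem 3.9 with $\eta=0$ to the mapping $x\mapsto Sx+\mu g$ on $B$, where projections are explicit. With $O(1/\mu)$ evaluations, we find $p\in B$ such that $p'=P_B(Sp+\mu g)$ satisfies $\|p'-p\|\le\mu/14$.

The vector $u=Sp+\mu g-p$ has norm at most 5. By (a1),
$$\langle u,z-p\rangle\le\langle p'-p,z-p'\rangle+\langle u,p'-p\rangle\le7\|p'-p\|\le\mu/2.$$
Also $\langle Sp-p,z-p\rangle\ge\frac12\|Sp-p\|^2$, because $\|Sp-z\|\le\|p-z\|$. It follows that
$$\langle g,z-p\rangle\le\tfrac12,\qquad\|Sp-p\|^2\le\mu(1+4\|g\|)\le\kappa^2.\tag{3.11}$$

Start with $g_0=0$. For $k=1,\dots,n$, let $v_k$ minimize $\langle g_{k-1},\cdot\rangle$ over $V$, let $p_k\in B$ satisfy (3.11) for $g=g_{k-1}$, and put
$$g_k=g_{k-1}+v_k-p_k.$$
Then $\langle g_{k-1},v_k-p_k\rangle\le\frac12$ and $\|v_k-p_k\|\le2$. So $\|g_k\|^2\le5k$ by induction. The averages $\bar v$ and $\bar p$ therefore satisfy $\|\bar v-\bar p\|\le\sqrt{5/n}\le\varepsilon/4$.

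Since $\|S\bar p-p_k\|\le\|\bar p-p_k\|+\kappa$, we have
$$\|S\bar p-\bar p\|^2=\frac1n\sum_{k=1}^n\big(\|S\bar p-p_k\|^2-\|\bar p-p_k\|^2\big)\le4\kappa+\kappa^2\le\varepsilon^2/4.$$
Hence $\bar v\in V$ and $\|S\bar v-\bar v\|\le2\|\bar v-\bar p\|+\|S\bar p-\bar p\|\le\varepsilon$. ∎

**Remark 3.11.** The mappings in Theorem 3.6 have nonexpansive extensions to all of $H$. Theorems 3.6 and 3.10 show that being able to evaluate such an extension lowers the exponent from 4 to at most 2.

Theorem 3.9, applied to $I-\frac14G$, solves one equilibrium problem of the kind used in Corollary 3.7 with $O((D/\varepsilon)^2\log^2(2D/\varepsilon))$ linear minimizations. Two such problems require order $R^2D^2/\varepsilon^4$.

The domains in the lower bound are thin, and their dimension grows with $\Lambda$. We make no claim for fixed dimension, or for domains that contain a ball of radius comparable to $D$.

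## 4. THE NUMERICAL EXAMPLE

The following example illustrates the lower bound without the random embedding. All values come from explicit formulas; no computer experiment is involved.

**Example 4.1.** Let $H=E$ and $V=K_{T+1}$. Let $S:V\to E$ be the affine mapping with $Sa_t=b_t$ for $t\le T$ and $Sz=z$. It is nonexpansive by (3.2). Let the oracle return the minimizing vertex with the smallest index.

Consider any method whose queries and output lie in the span of $E_m$ and its earlier answers. By Lemma 3.4, after $r\le(n-1)m$ rounds this span is contained in $E_{m+r}$. So every point $v\in V$ available to the method lies in $K_{m+r}$ and satisfies $\|Sv-v\|\ge\frac12$.

Take $n=4m$, so that $\operatorname{diam}V\le D=\sqrt{8m}$, and take $\varepsilon=0.4$.

| $m$ | $D$ | Rounds needed by such methods, with $S$ available only on $V$ | Rounds sufficient with an extension of $S$ (Theorem 3.10) |
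|---|---|---|---|
| $1.25\cdot10^3$ | $10^2$ | $>6.2\cdot10^{6}$ | $5\cdot10^{6}$ |
| $1.25\cdot10^5$ | $10^3$ | $>6.2\cdot10^{10}$ | $5\cdot10^{8}$ |
| $1.25\cdot10^7$ | $10^4$ | $>6.2\cdot10^{14}$ | $5\cdot10^{10}$ |

The example also separates the two residuals. At the barycenter $\bar a$ of $a_1,\dots,a_T$,
$$S\bar a-\bar a=\frac12e_0+\frac1n\sum_{k=1}^ne_k-\frac{\sqrt{2m}}T\sum_{t=1}^Td_t.$$
Since $V$ is orthogonal to $e_0$, this gives $\|P_VS\bar a-\bar a\|^2\le3/n$, whereas $\|S\bar a-\bar a\|^2=\frac14+\frac3n$.

## REFERENCES

[1] The source paper, on parallel hybrid Mann- and Halpern-extragradient methods for pseudomonotone equilibrium problems and nonself-nonexpansive mappings on different subsets of a Hilbert space. (Its title and authors are omitted in the copy used here.)

[2] D.V. Hieu, L.D. Muu, P.K. Anh, Parallel hybrid extragradient methods for pseudomonotone equilibrium problems and nonexpansive mappings, Numer. Algorithms 73 (2016), 197–217.

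[3] M. Frank, P. Wolfe, An algorithm for quadratic programming, Naval Res. Logist. Quart. 3 (1956), 95–110.

[4] M. Jaggi, Revisiting Frank–Wolfe: projection-free sparse convex optimization, Proc. ICML, 2013.

[5] G. Lan, The complexity of large-scale convex programming under a linear optimization oracle, arXiv:1309.5550.

[6] G. Lan, Y. Zhou, Conditional gradient sliding for convex optimization, SIAM J. Optim. 26 (2016), 1379–1409.

[7] G. Braun, S. Pokutta, R. Weismantel, Alternating linear minimization: revisiting von Neumann's alternating projections, preprint, 2022.

[8] A. Juditsky, A. Nemirovski, Solving variational inequalities with monotone operators on domains given by linear minimization oracles, Math. Program. 156 (2016), 221–256.

[9] R. Díaz Millán, O.P. Ferreira, J. Ugon, Extragradient method with feasible inexact projection to variational inequality problem, Comput. Optim. Appl. 89 (2024).

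[10] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021), 405–418.

[11] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. ICML, 2022.

[12] E. Hazan, S. Kale, Projection-free online learning, Proc. ICML, 2012.

[13] D. Garber, B. Kretzu, New projection-free algorithms for online convex optimization with adaptive regret guarantees, Proc. COLT, 2022.

[14] J. Weibel, P. Gaillard, W.M. Koolen, A. Taylor, Optimized projection-free algorithms for online learning: construction and worst-case analysis, preprint, 2025.

[15] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, Proc. NeurIPS, 2016.

[16] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020), 71–120.

[17] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

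[18] K. Goebel, W.A. Kirk, Topics in Metric Fixed Point Theory, Cambridge University Press, 1990.

[19] D.Q. Tran, M.L. Dung, V.H. Nguyen, Extragradient algorithms extended to equilibrium problems, Optimization 57 (2008), 749–776.

[20] T. Yoon, J. Kim, J.J. Suh, E.K. Ryu, Optimal acceleration for minimax and fixed-point problems is not unique, Proc. ICML, 2024.

[21] J. Lee, Optimal oracle complexity of dual Halpern iteration in normed spaces, arXiv:2610.26484.
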